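\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ARA}{\mathrm{ARA}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Liquidity Provision versus Rebalancing: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
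\maketitle

\begin{abstract}
K\"uhn and Muhle-Karbe computed the welfare of a small liquidity provider who has no other
reason to trade, for spreads of order $\eps$ and order arrival rates of order $\eps^{-\vt}$,
$0<\vt<1$. We determine how far their formula extends to an investor who also follows a drift
or hedges a claim. For absolute risk aversion bounded above and away from zero, and It\^o
models whose frictionless solution has bounded coefficients, the leading-order welfare is their
gain minus an explicit tracking cost that no combination of limit and market orders can avoid.
For a fixed frictionless strategy that is not buy-and-hold, this cost is negligible if and only
if $\vt>2/3$. For $\vt<2/3$, limit orders are then worthless at the leading order. In the
Black--Scholes model with exponential utility, our formula is accurate up to $O(\eps)$.
\end{abstract}

\section{Introduction}

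Many investors who post limit orders would have to trade anyway. A fund has a target portfolio
to maintain, and a derivatives desk has a book to hedge. Each adjustment can be made with a
market order, which pays the spread, or with a limit order, which earns the spread but has to
wait for a counterparty. Whether a small spread helps or hurts such an investor should therefore
depend on how fast counterparties arrive compared to how fast her target moves.

K\"uhn and Muhle-Karbe \cite{KMK} solve the case in which the target does not move at all. Their
mid price is a martingale and their investor has nothing to hedge. The relative half-spread
$\eps_t$ is of order $\eps$. Sell and buy orders of other traders arrive at rates
$\alpha^{(1)}_t$ and $\alpha^{(2)}_t$ of order $\eps^{-\vt}$, where $\vt\in(0,1)$. With
volatility $\sigma_t$ and absolute risk aversion $\gamma_t=\ARA(x_0)$, it is optimal at the
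leading order to keep the monetary risky position between
\begin{equation}\label{eq:beta}
\un\beta_t=-\frac{2\eps_t\alpha^{(1)}_t}{\gamma_t\sigma_t^2}
\qquad\text{and}\qquad
\ov\beta_t=\frac{2\eps_t\alpha^{(2)}_t}{\gamma_t\sigma_t^2},
\end{equation}
and to trade to these boundaries by limit orders. The resulting gain is of order
$\eps^{2(1-\vt)}$, and the form of the answer is the same for all $\vt\in(0,1)$.

The present paper shows exactly how much other trading this result can tolerate. We allow for a
drift and a random endowment, so that the investor would hold a nontrivial position $\pi_t$
without a spread. Let $a_t$ be the volatility of the corresponding number of shares, valued at
the mid price. Let $\gamma_t$ now denote her indirect risk aversion, and $Q$ her frictionless
marginal pricing measure. We keep the general utilities of \cite{KMK} and do not require a
Markovian structure or a complete market. Our main restriction is that the market coefficients,
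the endowment, and the dynamics of $\pi_t$ and $\gamma_t$ are bounded (Assumption
\ref{ass:reg}). Then the best achievable welfare, relative to the frictionless optimum, is at
the leading order
\begin{equation}\label{eq:welfare}
\underbrace{E^Q\left[\int_0^T
\frac{2\eps_t^2\alpha^{(1)}_t\alpha^{(2)}_t}{\gamma_t\sigma_t^2}\,dt\right]}_{=:\ \cG}
\ -\
\underbrace{E^Q\left[\int_0^T\frac{\gamma_t\sigma_t^2}{2}\,\ell_t^2\,dt\right]}_{=:\ \cC}.
\end{equation}
Here, with the total arrival rate $\alpha_t=\alpha^{(1)}_t+\alpha^{(2)}_t$,
\begin{equation}\label{eq:ell}
\ell_t=\frac{a_t}{\sqrt{2\alpha_t}}\tanh z_t,
\qquad\text{where } z_t>0 \text{ solves}\quad
z_t-\tanh z_t=\frac{\sqrt2\,\eps_t\,\alpha_t^{3/2}}{\gamma_t\sigma_t^2\,a_t}.
\end{equation}
The term $\cG$ is the gain from liquidity provision found in \cite{KMK}.\footnote{There it is
written in terms of the sign of the last trade. Since the setting of \cite{KMK} is a special
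case of ours, the two expressions agree at the leading order.} The term $\cC$ is a lower bound,
valid for all admissible strategies, on what is lost by having to track a moving target. The
bound is attained by centering the band \eqref{eq:beta} at the target and moving both boundaries
outwards by $\ell_t$.

Formula \eqref{eq:welfare} has three regimes. Suppose that the frictionless problem does not
depend on $\eps$ and that $a_t$ does not vanish identically. For $\vt>2/3$, the tracking cost is
negligible, and the welfare formula of \cite{KMK} holds without their martingale assumption. For
$\vt<2/3$, it is wrong in both sign and order of magnitude. The investor then loses an amount of
order $\eps^{2/3}$, the same at the leading order as if she had no access to limit orders. At
$\vt=2/3$, both terms matter. More generally, for a frictionless strategy that trades at scale
$\rho$, the formula of \cite{KMK} remains valid if and only if
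\[
\rho=o\big(\eps^{1-3\vt/2}\big).
\]
In the Black--Scholes model with Lipschitz absolute risk aversion, for example, it survives a
drift $\eps^\beta$, $\beta\ge0$, precisely for $\beta>1-3\vt/2$.

For the Black--Scholes model with constant arrival rates and exponential utility, we prove more.
The error in \eqref{eq:welfare} is then $O(\eps)$, so that the tracking cost is identified even
where it is of second order. The band \eqref{eq:beta}, centered at the target but not widened,
incurs more than twice this cost. With symmetric order flow, \eqref{eq:welfare} is positive
exactly if $\eps\alpha^{3/2}$ exceeds $0.677\ldots$ times the product of volatility and absolute
drift, whatever the risk aversion.

The closest earlier work besides \cite{KMK} is due to K\"uhn and Stroh \cite{KS}. They introduced
the model and showed, for logarithmic utility and constant coefficients, that a band policy is
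optimal, with boundaries given by a free boundary problem. Hedging and trading on signals with
both order types have been studied in Markovian models in \cite{ET,CGJ,PV}. Without limit
orders, the loss of order $\eps^{2/3}$ is classical \cite{WW,JS,ST}. Its general form was
derived formally in \cite{KaMK} and verified for exponential utility in \cite{KL}; lower bounds
for the associated tracking problems appear in \cite{CRT}. Arrival rates of order $\eps^{-2/3}$
are also critical in the model of Gang and Choi \cite{GC}, where an investor can trade only at
Poisson times and then pays the spread.\footnote{Also compare \cite{Wang} for the control of a
Brownian motion at Poisson times.} There, both frictions are costs. Here, the arrivals pay the
spread to the investor, and the welfare effect changes its sign. We are not aware of an earlier
derivation of \eqref{eq:welfare}--\eqref{eq:ell} or of the threshold.

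Our proofs use several known ideas. These are shadow prices that jump to the execution prices of
limit orders \cite{KS,KMK}, an ergodic corrector equation \cite{ST}, the adjustment of the target
for past gains and losses \cite{KaMK}, and verification by an explicit dual variable
\cite{Hen,KL}. As in the basic model of \cite{KMK}, limit orders are executed in full and there
is no price impact.

Section \ref{sec:model} describes the model and Section \ref{sec:main} states the main results.
Their proofs are given in Section \ref{sec:proofs}. Section \ref{sec:BS} contains the sharper
results for the Black--Scholes model.

\section{Model}\label{sec:model}

\subsection{Limit Order Market}

Fix a horizon $T$, an initial cash position $x_0$, and $\vt\in(0,1)$. For each small $\eps>0$, we
are given a filtered probability space satisfying the usual conditions. All processes may depend
on $\eps$, which we suppress in the notation.

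The safe asset is constant. The mid price $S$ of the risky asset is a positive continuous
semimartingale, and the bid and ask prices are $(1\mp\eps_t)S_t$ with $\eps_t=\eps\cE_t$. Market
sell and buy orders of other traders arrive at the jump times of counting processes $N^{(1)}$ and
$N^{(2)}$. These have no common jumps, and their intensities are
\[
\alpha^{(i)}_t=\lambda^{(i)}_t\eps^{-\vt},\qquad i=1,2.
\]

A \emph{strategy} consists of cumulative market purchases and sales $M^B,M^S$, and of the sizes
$L^B,L^S$ of the limit orders posted at the bid and at the ask. The former are adapted,
right-continuous and nondecreasing with $M^B_{0-}=M^S_{0-}=0$. The latter are nonnegative and
predictable.\footnote{In \cite{KMK}, positions are recorded just before limit orders are
executed. Since bid and ask prices are continuous, passing between that convention and ours
changes nothing in the optimization problem.} The number of shares $\varphi$ and the net spread
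income $G$ start from $\varphi_{0-}=G_{0-}=0$ and follow
\begin{align*}
d\varphi_t&=L^B_t\,dN^{(1)}_t-L^S_t\,dN^{(2)}_t+dM^B_t-dM^S_t,\\
dG_t&=\eps_tS_t\big(L^B_t\,dN^{(1)}_t+L^S_t\,dN^{(2)}_t-dM^B_t-dM^S_t\big).
\end{align*}
By integration by parts, the cash held after liquidation at time $T$ is
\begin{equation}\label{eq:X}
X=x_0+\int_0^T\varphi_{t-}\,dS_t+G_T-\eps_T|\varphi_T|S_T .
\end{equation}
A strategy is \emph{admissible} if $\varphi S$ is bounded. The bound may depend on the strategy
and on $\eps$.

\subsection{Preferences}

The investor receives a random endowment $H$ at time $T$ and maximizes $E[U(X+H)]$. Her utility
function is as in \cite{KMK} and does not depend on $\eps$.

\begin{assumption}\label{ass:U}
$U\in C^2(\mathbb R)$, $U'>0$, and $c_1\le\ARA:=-U''/U'\le c_2$ for constants $c_1,c_2>0$.
\end{assumption}

The benchmark is the optimal wealth without a spread. We describe it by its first-order
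condition.

\begin{assumption}\label{ass:Q}
There is a bounded predictable process $\pi$ such that $X^0:=x_0+\int_0^T\pi_t\,dS_t/S_t+H$
satisfies $E[U'(X^0)]<\infty$ and the following holds. The measure $Q$ given by
$dQ/dP=U'(X^0)/E[U'(X^0)]$ has a continuous density process, and $dS_t=S_t\sigma_t\,dW_t$ for a
$Q$-Brownian motion $W$.
\end{assumption}

Since the density process is continuous, $N^{(1)}$ and $N^{(2)}$ have the same intensities under
$P$ and $Q$. Moreover, $U(X^0)$ is integrable, because $0\le U(\infty)-U\le U'/c_1$.

\subsection{Regularity of the Frictionless Solution}

Call a continuous semimartingale \emph{regular of size $c$} if it is bounded by $c$, and its
$Q$-drift and its quadratic variation have Lebesgue densities bounded by $c$ and $c^2$,
respectively. For regular $\pi$, define $a_t\ge0$ by
\[
a_t^2\,dt=S_t^2\,d\langle\pi/S\rangle_t=d\Big\langle\pi-\int_0^\cdot\pi_u\,dS_u/S_u\Big\rangle_t .
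\]

\begin{assumption}\label{ass:reg}
There are a constant $K\ge1$ and numbers $\rho=\rho(\eps)\in[0,1]$ with the following properties.
\begin{enumerate}
\item $\sigma,\cE\in[1/K,K]$, $\lambda^{(i)}\in[0,K]$, and $|H|\le K$. The process $\cE$ is
regular of size $K$, and $\pi$ is regular of size $K\rho$.
\item There is a process $\gamma$ with values in $[1/K,K]$ such that
\begin{equation}\label{eq:gamma}
d\gamma_t=\gamma_t\big(\chi_t^2\sigma_t^2\,dt-\chi_t\sigma_t\,dW_t\big)+dZ_t,
\qquad\gamma_T=\ARA(X^0).
\end{equation}
Here $\chi$ is predictable with $|\chi|\le K$, and $Z$ is a continuous $Q$-martingale with
$\langle Z,W\rangle=0$ and $d\langle Z\rangle_t\le K^2dt$.
\item Each $c\in\{\sigma,\lambda^{(1)},\lambda^{(2)},\chi,a^2/\rho^2\}$, where $0/0:=0$, satisfies
\[
\lim_{h\to0}\,\limsup_{\eps\to0}\,E^Q\left[\int_h^T|c_t-c_{t-h}|\,dt\right]=0 .
\]
\end{enumerate}
\end{assumption}

The number $\rho$ is the scale of the frictionless strategy. If the frictionless problem does not
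depend on $\eps$, one takes $\rho=1$. Condition (iii) is automatic if the $Q$-laws of these
processes do not depend on $\eps$, because translation is continuous in $L^1$. The process
$1/\gamma$ is the indirect risk tolerance of \cite{KaMK}. Equation \eqref{eq:gamma} belongs to a
quadratic hedging problem of the kind studied in \cite{KrS,CK}. For exponential utility, it holds
with constant $\gamma$ and $\chi=Z=0$.

\begin{example}\label{ex}
In (ii) and (iii) below, $S$ is a geometric Brownian motion with drift $\mu$ and volatility
$\sigma$. The processes $\cE$ and $\lambda^{(i)}$ are arbitrary subject to Assumption
\ref{ass:reg}.
\begin{enumerate}
\item The setting of \cite{KMK} corresponds to $H=\pi=\rho=0$, $Q=P$, and $\gamma=\ARA(x_0)$.
\item \emph{Investment.} Let $H=0$ and let $\ARA$ be Lipschitz. Then $X^0=F(W_T)$, where
$F'=\mu/(\sigma\ARA(F))$ and $E^Q[X^0]=x_0$. Put $R_t=E^Q[1/\ARA(X^0)\,|\,\mathcal F_t]$. As
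$1/\ARA(F)$ is Lipschitz, $dR_t=R_t\chi_t\sigma\,dW_t$ with $|\chi|$ bounded by a multiple of
$|\mu|$. Hence $\gamma=1/R$, $Z=0$, $\pi=\mu R/\sigma^2$, and $a=\sigma|\pi(1-\chi)|$. The
assumptions hold with $\rho=|\mu|\wedge1$, both for fixed $\mu$ and for $\mu=\mu(\eps)\to0$. If
$\mu\ne0$, then $a\not\equiv0$, since otherwise the bounded process $R$ would be a multiple of
$S$.
\item \emph{Hedging.} Let $\mu=0$ and $H=-F(\log S_T)$, where $F$, $F'$ and $F''$ are bounded. Let
$c(t,S_t)$ be the Black--Scholes price of $-H$. Then $X^0$ and $\gamma$ are constant, $Q=P$,
$\pi=Sc_S$, and $a=\sigma S^2|c_{SS}|$. Thus $a\not\equiv0$ unless $F$ is constant, although the
mid price is a martingale.
\end{enumerate}
\end{example}

\section{Main Results}\label{sec:main}

We measure welfare relative to the frictionless optimum, in units of marginal utility:
\[
\cW(X):=\frac{E[U(X+H)]-E[U(X^0)]}{E[U'(X^0)]},\qquad\cW_*:=\sup\cW(X).
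\]
The supremum is taken over all admissible strategies. To first order, $\cW(X)$ is the equivalent
cash payment.

Define $\un\beta_t,\ov\beta_t,\cG,\cC$, and $\ell_t$ by \eqref{eq:beta}--\eqref{eq:ell}. In the
degenerate cases, we set $\ell_t=0$ if $a_t=0$, and
$\ell_t=(3\eps_ta_t^2/(2\gamma_t\sigma_t^2))^{1/3}$ if $\alpha_t=0$. The relevant scale for
deviations from the frictionless position is
\[
\delta:=\max\big\{\eps^{1-\vt},(\eps\rho^2)^{1/3}\big\}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:U}, \ref{ass:Q}, and \ref{ass:reg},
\[
\cW_*=\cG-\cC+o(\delta^2),\qquad\eps\to0 .
\]
This value is attained up to $o(\delta^2)$ by strategies $\varphi^\eps$ for which $\varphi^\eps S$
is bounded uniformly in $\eps$. They keep $\varphi^\eps S$ between two boundaries and trade to
these whenever a limit order is executed. Up to $o(\delta)$ in $L^2(Q\otimes dt)$, the boundaries
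are
\begin{equation}\label{eq:band}
\pi_t+\chi_t\wh D_t+\un\beta_t-\ell_t
\qquad\text{and}\qquad
\pi_t+\chi_t\wh D_t+\ov\beta_t+\ell_t,
\end{equation}
where $\wh D_t=\int_0^t(\varphi^\eps_{u-}S_u-\pi_u)\,dS_u/S_u$.
\end{theorem}

The term $\chi_t\wh D_t$ adjusts the target for the gains and losses caused by past deviations.
It vanishes for exponential utility and in the setting of \cite{KMK}. Market orders are used only
at the boundaries, for this adjustment, and at the initial time.

The next result describes the range in which liquidity provision alone accounts for welfare.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:main}, put $r_\eps:=\rho/\eps^{1-3\vt/2}$.
\begin{enumerate}
\item If $r_\eps\to0$, then $\cW_*=\cG+o(\eps^{2(1-\vt)})$.
\item Suppose $E^Q[\int_0^Ta_t^2dt]\ge\rho^2/K$. For every $r>0$, there is $c>0$ such that
\[
\cW_*\le\cG-c\,\delta^2\qquad\text{for all sufficiently small $\eps$ with $r_\eps\ge r$}.
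\]
In particular, the expansion in (i) then holds only if $r_\eps\to0$.
\item If $r_\eps\to\infty$, then
\[
\cW_*=-\frac12E^Q\left[\int_0^T(\gamma_t\sigma_t^2)^{1/3}
\Big(\frac32\eps_ta_t^2\Big)^{2/3}dt\right]+o\big((\eps\rho^2)^{2/3}\big).
\]
The same expansion holds if only market orders are allowed.
\end{enumerate}
\end{corollary}

For $\rho=1$, these three cases are $\vt>2/3$, $\vt\le2/3$, and $\vt<2/3$. The leading term in
(iii) is the familiar loss from proportional transaction costs \cite{WW,KaMK}.

\section{Proofs}\label{sec:proofs}

We first solve a stationary problem with frozen coefficients. Its solution yields a candidate
policy, whose welfare we compute. We then construct a frictionless shadow market that is at least
as favorable as the limit order market. The candidate almost satisfies the first-order condition
in that market. Since the duality gap is quadratic in the error of this condition, no other
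strategy can do better at the leading order.

\subsection{The Local Problem}

Consider parameters $p=(s,k,q,\alpha_1,\alpha_2)\in\mathcal P:=(0,\infty)^2\times[0,\infty)^3$.
They stand for $\eps_t$, $\gamma_t\sigma_t^2$, $a_t^2$, and the two arrival rates. Put
\[
\alpha=\alpha_1+\alpha_2,\qquad w_0=\frac{s\alpha}{k},\qquad m=\frac{s(\alpha_2-\alpha_1)}{k}.
\]
If $q,\alpha>0$, let $\kappa=\sqrt{2\alpha/q}$, let $z>0$ solve $z-\tanh z=\kappa w_0$, and set
$\ell=\tanh(z)/\kappa$. If $q\alpha=0$, set $\ell=(3sq/(2k))^{1/3}$. In all cases, define
\[
w=w_0+\ell,\qquad\un x=m-w,\qquad\ov x=m+w,\qquad
g=\frac{2s^2\alpha_1\alpha_2}{k}-\frac k2\ell^2=\frac k2\big(w_0^2-m^2-\ell^2\big).
\]
For $p\in(0,\infty)^5$, we have $\kappa w=z$, and we also define
\begin{equation}\label{eq:yv}
y(x)=-\frac k\alpha\left(x-m-\frac{\sinh(\kappa(x-m))}{\kappa\cosh z}\right),
\qquad v(x)=\int_{\un x}^xy(u)\,du .
\end{equation}
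These functions are smooth in $(x,p)\in\mathbb R\times(0,\infty)^5$.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item $\ell$ is continuous on $\mathcal P$, positive for $q>0$, and satisfies
$\ell^3\le3sq/(2k)$.
\item Replacing $p$ by $(\delta\tau s,k,\delta^2q/\tau,\alpha_1/\tau,\alpha_2/\tau)$, where
$\delta,\tau>0$, multiplies $\ell,\un x,\ov x$ by $\delta$ and $g$ by $\delta^2$.
\item Let $p\in(0,\infty)^5$. On $[\un x,\ov x]$, the function $y$ decreases from $s$ to $-s$.
Both $y'$ and $v$ vanish at the two endpoints. Moreover, $|y'|\le2s/w$, $q|y''|\le2k\ell$, and
\begin{align}
\frac q2y''+\alpha_1(-s-y)+\alpha_2(s-y)&=kx,\label{eq:ode}\\
\frac q2y'+\alpha_1\big(s(\ov x-x)-v\big)+\alpha_2\big(s(x-\un x)-v\big)&=\frac k2x^2+g.
\label{eq:hjb}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $q,\alpha>0$, put $t=\kappa\ell=\tanh z$. Then
$\operatorname{artanh}t-t=\kappa w_0=\kappa^3sq/(2k)$, that is,
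\[
\ell^3=\frac{3sq}{2k}\cdot\frac{t^3/3}{\operatorname{artanh}t-t}.
\]
The last factor is at most one, and it tends to one as $t\to0$. This gives the bound, and hence
continuity at points with $q=0$. Near points with $q>0$ and $\alpha=0$, we have $\kappa\to0$ and
so $t\to0$, which gives continuity there. Part (ii) holds because $z$ is unchanged.

(iii) The function $y$ is odd around $m$, and $y(\ov x)=-k(w-\ell)/\alpha=-s$. Hence
$y(\un x)=s$ and $v(\ov x)=0$. Next,
\[
-y'(x)=\frac k\alpha\Big(1-\frac{\cosh(\kappa(x-m))}{\cosh z}\Big),\qquad
\frac q2y''(x)=\frac{k\sinh(\kappa(x-m))}{\kappa\cosh z}.
\]
So $-y'$ is concave, vanishes at the endpoints, and has integral $2s$ over an interval of length
$2w$. It therefore takes values in $[0,2s/w]$. The formula for $y''$ gives $q|y''|\le2k\ell$ and
\eqref{eq:ode}. The derivative of \eqref{eq:hjb} is \eqref{eq:ode}, so it suffices to check
\eqref{eq:hjb} at $\ov x$. Since $2s\alpha_2=k(m+w_0)$, we have
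\[
2s\alpha_2w-\frac k2(m+w)^2=\frac k2\big(w_0^2-m^2-(w-w_0)^2\big)=g,
\]
as required.
\end{proof}

\subsection{The Candidate Policy}

From now on, all expectations, drifts and martingales refer to $Q$, unless stated otherwise. Put
$\tau:=\eps/\delta$. This is the time scale on which deviations from the target fluctuate. By
the definition of $\delta$,
\begin{equation}\label{eq:scales}
\delta\to0,\qquad\tau\le\eps^\vt\to0,\qquad\alpha^{(i)}_t\le K/\tau,\qquad\rho\le\delta/\sqrt\tau .
\end{equation}
We work with the normalized parameters
\[
p_t=\big(\cE_t,k_t,q_t,\nu^{(1)}_t,\nu^{(2)}_t\big)
:=\big(\cE_t,\ \gamma_t\sigma_t^2,\ \tau a_t^2/\delta^2,\ \tau\alpha^{(1)}_t,\ \tau\alpha^{(2)}_t\big).
\]
They take values in a compact subset of $\mathcal P$ that does not depend on $\eps$. By Lemma
\ref{lem:local}(ii),
\begin{equation}\label{eq:GC}
\cG-\cC=\delta^2E^Q\left[\int_0^Tg(p_t)\,dt\right],\qquad
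\delta\,\un x(p_t)=\un\beta_t-\ell_t,\qquad\delta\,\ov x(p_t)=\ov\beta_t+\ell_t .
\end{equation}

The parameters may be rough or degenerate, so we smooth them. Fix $h,\eta\in(0,1)$. For a process
$c$, put $c^h_t=h^{-1}\int_{t-h}^tc_u\,du$, where $c_u:=1$ for $u<0$. Define
\[
\wh p_t=\big(\wh s_t,\wh k_t,\wh q_t,\wh\nu^{(1)}_t,\wh\nu^{(2)}_t\big):=p^h_t+(0,0,\eta,\eta,\eta).
\]
This process is Lipschitz in time. It stays in a compact subset of $(0,\infty)^5$ that depends on
$\eta$, but not on $h$ or $\eps$.

We use the following conventions. Constants $C$ do not depend on $\eps,h,\eta$, and constants
$C_\eta$ do not depend on $\eps,h$. The symbol $O(\cdot)$ denotes a bound that is uniform in
$(\omega,t)$ and small $\eps$, with a constant that may depend on $h$ and $\eta$. We write
$\|\cdot\|_n$ for the norm of $L^n(Q)$ or $L^n(Q\otimes dt)$, and constants may depend on $n$.
Finally, $e=o_*(c)$ means that
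\[
\lim_{\eta\to0}\,\limsup_{h\to0}\,\limsup_{\eps\to0}\,\|e\|_n/c=0\qquad\text{for every }n<\infty .
\]
By the Burkholder--Davis--Gundy inequality, integrals of an $o_*(c)$ process with respect to
$dt$, $dW$, or $dZ$ are again $o_*(c)$. The condition in Assumption \ref{ass:reg}(iii) also holds
for the regular processes $\cE$ and $\gamma$. Since all processes involved are bounded, it
follows that
\begin{equation}\label{eq:smooth}
C_\eta|p^h-p|=o_*(1),\qquad\chi^h-\chi=o_*(1),\qquad f(\wh p)-f(p)=o_*(1)
\end{equation}
for any $C_\eta$ and any continuous function $f$ on $\mathcal P$.

We also use a standard estimate. If $M$ is a martingale with $M_0=0$, jumps bounded by $c$, and
$d\langle M\rangle_t\le c^2dt$, then $\exp(\pm M/c-\langle M\rangle/c^2)$ are supermartingales.
Hence
\begin{equation}\label{eq:exp}
E^Q[\exp(|M_T|/c)]\le2\exp(T).
\end{equation}

The candidate is the sum of a fast and a slow strategy.

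\paragraph{The fast part.}
Write $\un x_t=\un x(\wh p_t)$ and $\ov x_t=\ov x(\wh p_t)$. The number of shares $\varphi^f_t$ is
kept in the interval
\[
\big[(\pi_t+\delta\un x_t)/S_t,\ (\pi_t+\delta\ov x_t)/S_t\big].
\]
It is brought to the upper endpoint by a market order at time $0$. Limit orders are sized so that
it jumps to the upper endpoint at the jumps of $N^{(1)}$, and to the lower endpoint at the jumps
of $N^{(2)}$. In between, it is the continuous path of finite variation that stays in the
interval, increases only at the lower endpoint, and decreases only at the upper one. This path
exists, is unique, and is adapted, because the endpoints are continuous and never meet
\cite{BKR}. The changes between jumps are made by market orders, and we denote them by
$d\varphi^c$. Let $G^f$ be the net spread income of this strategy after time $0$.

The normalized deviation $\xi_t:=(\varphi^f_tS_t-\pi_t)/\delta$ lies in $[\un x_t,\ov x_t]$, so
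$|\xi|\le C$. It satisfies
\[
d\xi_t=dI_t+\delta^{-1}S_t\,d\varphi^f_t,\qquad
dI_t:=\delta^{-1}(\pi_t\sigma_t\,dW_t-d\pi_t)+\xi_{t-}\sigma_t\,dW_t .
\]
By \eqref{eq:scales}, the continuous semimartingale $I$ has drift rate $O(\tau^{-1/2})$, and
\begin{equation}\label{eq:I}
\tau\,d\langle I\rangle_t=\big(q_t+O(\sqrt\tau)\big)\,dt .
\end{equation}
Define
\[
\Upsilon_t:=\eps_t\,y(\xi_t,\wh p_t)/\wh s_t,\qquad
V_t:=\delta\eps_t\,v(\xi_t,\wh p_t)/\wh s_t .
\]
By Lemma \ref{lem:local}(iii), $|\Upsilon_t|\le\eps_t$. Moreover, $\Upsilon_t=\eps_t$ if
$\xi_t=\un x_t$, and $\Upsilon_t=-\eps_t$ if $\xi_t=\ov x_t$.

\begin{lemma}\label{lem:ito}
We have
\begin{align}
d\Upsilon_t&=\delta(k_t\xi_t+e_t)\,dt+dM^\Upsilon_t,\label{eq:dY}\\
d(G^f_t+V_t)&=\delta^2\Big(\frac12k_t\xi_t^2+g(p_t)+e'_t\Big)dt+dM^V_t.\label{eq:dV}
\end{align}
Here $e$ and $e'$ are both $O(1)$ and $o_*(1)$. The processes $M^\Upsilon$ and $M^V/\delta$ are
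martingales starting at zero, with jumps $O(\delta\tau)$ and predictable quadratic variation rate
$O(\delta^2\tau)$.
\end{lemma}

\begin{proof}
Let $F(x,p)$ be $y/s$ or $v/s$. Its derivatives are bounded by $C_\eta$ on the range of
$(\xi,\wh p)$. Apply It\^o's formula and compensate the jumps. With $F$ and its derivatives
evaluated at $(\xi_t,\wh p_t)$ unless indicated otherwise, \eqref{eq:I} gives
\begin{align*}
\tau\,d(\cE_tF)={}&\cE_t\Big[\frac{q_t}2F_{xx}+\nu^{(1)}_t\big(F(\ov x_t,\wh p_t)-F\big)
+\nu^{(2)}_t\big(F(\un x_t,\wh p_t)-F\big)\Big]dt\\
&+O(\sqrt\tau)\,dt+\frac\tau\delta\,\cE_tF_xS_t\,d\varphi^c_t+dM_t .
\end{align*}
The $O(\sqrt\tau)$ term contains the error in \eqref{eq:I}, the drifts of $I$, $\cE$, and
$\wh p$, and the covariation of $\cE$ and $I$. The martingale $M$ has jumps $O(\tau)$ and
quadratic variation rate $O(\tau)$.

Let $f:=y/s$. For $F=f$, we have $\Upsilon=\delta\tau\cE F$. The $d\varphi^c$ term vanishes,
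because $f_x=0$ at the boundaries. Thus the drift rate of $\Upsilon/\delta$ is
\begin{equation}\label{eq:br1}
\cE_t\Big[\frac{q_t}2f_{xx}+\nu^{(1)}_t(-1-f)+\nu^{(2)}_t(1-f)\Big]+O(\sqrt\tau).
\end{equation}
For $F=v/s$, we have $V=\delta^2\tau\cE F$. The $d\varphi^c$ term of $V$ is
$\Upsilon_tS_t\,d\varphi^c_t=\eps_tS_t|d\varphi^c_t|$, which cancels the cost of the market
orders in $G^f$. At jumps of $N^{(1)}$ and $N^{(2)}$, the process $G^f$ increases by
$\delta\eps_t(\ov x_t-\xi_{t-})$ and $\delta\eps_t(\xi_{t-}-\un x_t)$, respectively. Compensating
these jumps as well, we find that the drift rate of $(G^f+V)/\delta^2$ is
\begin{equation}\label{eq:br2}
\cE_t\Big[\frac{q_t}2f_x+\nu^{(1)}_t(\ov x_t-\xi_t-F)+\nu^{(2)}_t(\xi_t-\un x_t-F)\Big]
+O(\sqrt\tau).
\end{equation}
The bounds for the martingales follow from those for $M$ and from \eqref{eq:scales}.

Now replace the coefficients $\cE_t,q_t,\nu^{(i)}_t$ in \eqref{eq:br1} and \eqref{eq:br2} by
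$\wh s_t,\wh q_t,\wh\nu^{(i)}_t$. By \eqref{eq:ode} and \eqref{eq:hjb}, the main terms become
$\wh k_t\xi_t$ and $\frac12\wh k_t\xi_t^2+g(\wh p_t)$. The error of this replacement is at most
\[
C_\eta|p^h_t-p_t|+C\eta\big(1+|f_x|+|f_{xx}|\big).
\]
Parts (i) and (iii) of Lemma \ref{lem:local} give
$|f_{xx}|\le C\ell(\wh p_t)/\wh q_t\le C\wh q_t^{\,-2/3}\le C\eta^{-2/3}$ on the band. A bound of
the same form holds for $f_x$, which vanishes at the endpoints. So the error is at most
$C_\eta|p^h_t-p_t|+C\eta^{1/3}$, and the claim follows from \eqref{eq:smooth}.
\end{proof}

\paragraph{The slow part.}
Let $D$ solve the linear equation
\[
dD_t=(\delta\xi_{t-}+\chi_tD_t)\sigma_t\,dW_t,\qquad D_0=0 .
\]
The Burkholder--Davis--Gundy and Gronwall inequalities yield
\begin{equation}\label{eq:Dmom}
\big\|\sup\nolimits_t|D_t|\big\|_n\le C\delta,\qquad\|D_t-D_u\|_n\le C\delta|t-u|^{1/2}.
\end{equation}
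We would like to hold the additional amount $\chi D$ in the risky asset. To do so at a small
cost, let $\wt D$ be $D$ truncated at $\pm\delta/h$, and let $T_h$ be the first time at which
$S/S_0$ leaves $(h,1/h)$. Using market orders only, hold
\[
\psi_t:=1_{\{t<T_h\}}\,\frac1h\int_{(t-h)^+}^t\frac{\chi_u\wt D_u}{S_u}\,du
\]
additional shares.

\begin{lemma}\label{lem:slow}
We have $|\psi S|\le K\delta h^{-3}$, $\int_0^TS_t|d\psi_t|=O(\delta)$, and
$\psi S-\chi D=o_*(\delta)$. Moreover, $\wt D-D=o_*(\delta)$.
\end{lemma}

\begin{proof}
The first two claims hold because $S_t/S_u\le h^{-2}$ for $u,t\le T_h$. The last one follows from
$|\wt D-D|\le hD^2/\delta$ and \eqref{eq:Dmom}. For $h\le t<T_h$, write
\[
\psi_tS_t-\chi_tD_t=\frac1h\int_{t-h}^t\chi_u\Big(\wt D_u\frac{S_t}{S_u}-D_t\Big)du
+(\chi^h_t-\chi_t)D_t .
\]
We have $\|S_t/S_u-1\|_n\le C\sqrt h$. By H\"older's inequality and \eqref{eq:Dmom}, the first
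term has norm at most $C\delta\sqrt h$. The second is $o_*(\delta)$ by \eqref{eq:smooth}.
Finally, both $\psi_tS_t$ and $\chi_tD_t$ have $L^n(Q)$-norms at most $C\delta$ for all $n$. The
remaining set $\{t<h\}\cup\{t\ge T_h\}$ has $Q\otimes dt$-measure at most $h+C/\log(1/h)$. It
therefore also contributes $o_*(\delta)$.
\end{proof}

The candidate is $\varphi^\eps:=\varphi^f+\psi$, with the market orders of the two parts executed
separately. It is admissible. Denote its liquidation value by $X^\eps$, and put
$\Xi:=X^\eps+H-X^0$. By \eqref{eq:X},
\begin{equation}\label{eq:Xi}
\Xi=\wh D_T+G^f_T-\mathcal R,\qquad
\wh D_t=\int_0^t(\delta\xi_{u-}+\psi_{u-}S_u)\sigma_u\,dW_u .
\end{equation}
Here $\mathcal R\ge0$ is the spread paid on the initial trade, on the trades of $\psi$, and on the
final liquidation. By Lemma \ref{lem:slow} and \eqref{eq:scales},
\begin{equation}\label{eq:R}
\mathcal R=O\big(\eps(\rho+\delta)\big)=O(\delta^2\sqrt\tau).
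\end{equation}

\subsection{The Welfare of the Candidate}

Introduce the random function
\[
\Phi(u):=\frac{U(X^0+u)-U(X^0)}{U'(X^0)},\qquad
\Phi'(u)=\exp\Big(-\int_0^u\ARA(X^0+x)\,dx\Big).
\]
Then $\cW(X)=E^Q[\Phi(X+H-X^0)]$ for every strategy.

\begin{lemma}\label{lem:primal}
We have
\[
\cW(X^\eps)=\cG-\cC+o_*(\delta^2),\qquad\log\Phi'(\Xi)=-\gamma_TD_T+o_*(\delta).
\]
For fixed $h$ and $\eta$, moreover, $\limsup_{\eps\to0}\|\Phi'(\Xi)\|_2\le1$.
\end{lemma}

\begin{proof}
\emph{Step 1: Moments.} Since $V=O(\delta^2\tau)$, \eqref{eq:dV} shows that
$G^f_T=M^V_T+O(\delta^2)$. By \eqref{eq:Xi}, \eqref{eq:R}, and \eqref{eq:exp}, there is a constant
$c=c(h,\eta)$ such that $E^Q[\exp(|\Xi|/(c\delta))]\le C$ for small $\eps$. For fixed $h,\eta$,
it follows that $\|\Xi\|_n=O(\delta)$ and $\|\exp(c_2|\Xi|)\|_n\to1$. This proves the last claim.
Lemma \ref{lem:slow} gives $\wh D-D=o_*(\delta)$, both as a process and at time $T$. Therefore
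\begin{equation}\label{eq:XiD}
\Xi=D_T+o_*(\delta).
\end{equation}

\emph{Step 2: Taylor expansion.} Put
\[
\varpi:=\sup_{|u|\le|\Xi|}\big|\ARA(X^0+u)-\ARA(X^0)\big|\le c_2 .
\]
The laws of $X^0$ under $Q$ are tight, because $H$, $\pi$, and $\sigma$ are uniformly bounded. As
$\ARA$ is continuous, $\|\varpi\|_n\to0$ for fixed $h,\eta$. Using $\gamma_T=\ARA(X^0)$ and
$\Phi''(u)=-\ARA(X^0+u)\Phi'(u)$, we obtain
\[
|\log\Phi'(\Xi)+\gamma_T\Xi|\le\varpi|\Xi|,\qquad
\Big|\Phi(\Xi)-\Xi+\frac{\gamma_T}2\Xi^2\Big|\le C\,\Xi^2(\varpi+|\Xi|)\exp(c_2|\Xi|).
\]
The first estimate and \eqref{eq:XiD} give the claim for $\log\Phi'(\Xi)$. The second one,
together with Step 1, \eqref{eq:Dmom}, and $E^Q[\wh D_T]=0$, yields
\begin{equation}\label{eq:taylor}
\cW(X^\eps)=E^Q[G^f_T]-\frac12E^Q[\gamma_TD_T^2]+o_*(\delta^2).
\end{equation}

\emph{Step 3: The two expectations.} By \eqref{eq:gamma}, the drift rate of $\gamma D^2$ is
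\[
\gamma\sigma^2\big[(\delta\xi+\chi D)^2-2\chi D(\delta\xi+\chi D)+\chi^2D^2\big]=\delta^2k\xi^2 .
\]
Its local martingale part is a martingale by \eqref{eq:Dmom}. Hence
$E^Q[\gamma_TD_T^2]=\delta^2E^Q[\int_0^Tk_t\xi_t^2dt]$. Insert this and \eqref{eq:dV} into
\eqref{eq:taylor}. The terms with $\xi^2$ cancel, and \eqref{eq:GC} completes the proof.
\end{proof}

\subsection{A Shadow Market}

Define the shadow price $\wt S:=S(1+\Upsilon)$. It takes values between the bid and the ask. It
equals the bid at all jump times of $N^{(1)}$, and the ask at all jump times of $N^{(2)}$. Thus
every order of every strategy is executed at a price that is no better than $\wt S$. For any
$\varphi$ of finite variation,
\[
\varphi_T\wt S_T=\int_0^T\varphi_{t-}\,d\wt S_t+\int_{[0,T]}\wt S_t\,d\varphi_t .
\]
The fast part of the candidate trades exactly at $\wt S$ after time $0$. Each other trade of the
candidate misses $\wt S$ by at most twice the half-spread. Consequently,
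\begin{equation}\label{eq:shadow}
X\le x_0+\int_0^T\varphi_{t-}\,d\wt S_t\quad\text{for every strategy},\qquad
X^\eps\ge x_0+\int_0^T\varphi^\eps_{t-}\,d\wt S_t-2\mathcal R .
\end{equation}

\begin{lemma}\label{lem:dual}
For small $\eps$, there is a probability measure $\wt Q$ with density $\zeta=d\wt Q/dQ>0$ such
that the following holds.
\begin{enumerate}
\item $\int_0^\cdot\varphi_{t-}\,d\wt S_t$ is a $\wt Q$-martingale for every admissible strategy.
\item $\log\zeta=-\gamma_TD_T+o_*(\delta)$, and $\|\zeta\|_2\to1$ for fixed $h,\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: The measure.} Write $d\langle M^\Upsilon,W\rangle_t=c^W_tdt$ and
$d\langle M^\Upsilon,Z\rangle_t=c^Z_tdt$. By the Kunita--Watanabe inequality and Lemma
\ref{lem:ito}, both rates are $O(\delta\sqrt\tau)$. Integration by parts and \eqref{eq:dY} give
\[
\frac{d\wt S_t}{S_t}=\big(\delta(k_t\xi_t+e_t)+\sigma_tc^W_t\big)dt
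+(1+\Upsilon_{t-})\sigma_t\,dW_t+dM^\Upsilon_t .
\]
Choose a predictable version of
\[
b_t:=\frac{\delta(k_t\xi_t+e_t)+\sigma_tc^W_t-\wt D_tc^Z_t}{(1+\Upsilon_{t})\sigma_t+c^W_t}.
\]
The denominator is $\sigma_t+O(\delta\sqrt\tau)$. Hence $b=O(\delta)$ and
$b=\delta\gamma\sigma\xi+o_*(\delta)$. Set
\[
\log\zeta:=-\int_0^Tb_t\,dW_t-\int_0^T\wt D_t\,dZ_t-\frac12\int_0^Tb_t^2\,dt
-\frac12\int_0^T\wt D_t^2\,d\langle Z\rangle_t .
\]
Both $b$ and $\wt D$ are $O(\delta)$. So $\zeta$ is a probability density, and
$1\le\|\zeta\|_2\le\exp(O(\delta^2))$. By Girsanov's theorem and the choice of $b$, the process
$\int d\wt S/S$ has no drift under $\wt Q$. The density process is continuous, so the jump
intensities are unchanged. Thus $\int d\wt S/S$ is a $\wt Q$-martingale with a bounded quadratic
variation rate. Since $\varphi S$ is bounded, (i) follows.

\emph{Step 2: The first-order condition.} By \eqref{eq:gamma} and the definition of $D$,
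\[
\gamma_TD_T=\int_0^T\delta\gamma_t\sigma_t\xi_{t-}\,dW_t+\int_0^TD_t\,dZ_t
-\int_0^T\chi_t\,\delta k_t\xi_t\,dt .
\]
By Step 1 and Lemma \ref{lem:slow}, the first two terms add up to $-\log\zeta+o_*(\delta)$. It
remains to show that the third term averages out. From \eqref{eq:smooth} and \eqref{eq:dY},
\[
\int_0^T\chi_t\,\delta k_t\xi_t\,dt
=\int_0^T\chi^h_t\,d\Upsilon_t-\int_0^T\chi^h_t\,dM^\Upsilon_t+o_*(\delta).
\]
As $\chi^h$ is Lipschitz and $|\Upsilon|\le K\eps$, integration by parts shows that the first
integral on the right is $O(\eps)=O(\delta\tau)$. The second has $L^n$-norm $O(\delta\sqrt\tau)$
by \eqref{eq:exp}. This proves (ii).
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\ARA\ge c_1$, we have
\[
\Phi(\Xi+u)-\Phi(\Xi)\le\Phi'(\Xi)\,\frac{1-\exp(-c_1u)}{c_1}\qquad\text{for all }u\in\mathbb R .
\]
Subtract $\zeta u$ and maximize the right-hand side over $u$. With
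$\Lambda:=\log\zeta-\log\Phi'(\Xi)$, this gives
\[
\Phi(\Xi+u)-\Phi(\Xi)-\zeta u
\le\frac{\Phi'(\Xi)}{c_1}\int_0^\Lambda x\exp(x)\,dx
\le\frac{\zeta+\Phi'(\Xi)}{2c_1}\,\Lambda^2 .
\]
Let $X$ be the liquidation value of any admissible strategy. Choose $u=X-X^\eps$ and take
expectations. By \eqref{eq:shadow}, Lemma \ref{lem:dual}(i), and \eqref{eq:R},
\[
\cW(X)\le\cW(X^\eps)+O(\delta^2\sqrt\tau)+C\,\|\zeta+\Phi'(\Xi)\|_2\,\|\Lambda\|_4^2 .
\]
The right-hand side does not depend on $X$. Lemmas \ref{lem:primal} and \ref{lem:dual} show that
$\Lambda=o_*(\delta)$ and $\limsup_{\eps\to0}\|\zeta+\Phi'(\Xi)\|_2\le2$. Hence
\[
\cW_*=\cW(X^\eps)+o_*(\delta^2)=\cG-\cC+o_*(\delta^2).
\]
Neither $\cW_*$ nor $\cG-\cC$ depends on $h$ or $\eta$, so their difference is $o(\delta^2)$.

The position $\varphi^\eps S$ stays between $\pi+\psi S+\delta\un x(\wh p)$ and
$\pi+\psi S+\delta\ov x(\wh p)$. These boundaries differ from \eqref{eq:band} by $o_*(\delta)$, in
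view of \eqref{eq:GC}, \eqref{eq:smooth}, Lemma \ref{lem:slow}, and $\wh D-D=o_*(\delta)$. For each
$j\in\mathbb N$, choose first $\eta_j$, then $h_j$, and then $\eps^{(j)}\downarrow0$ such that the
following holds for all $\eps\le\eps^{(j)}$. The welfare error is at most $\delta^2/j$, the
$L^2$-error of the boundaries is at most $\delta/j$, and $\delta h_j^{-3}\le1$. Using
$(h_j,\eta_j)$ for $\eps\in(\eps^{(j+1)},\eps^{(j)}]$ yields the required family.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By the definitions,
\[
\delta=\eps^{1-\vt}\max\{1,r_\eps^{2/3}\},\qquad
q_t=\frac{a_t^2}{\rho^2}\min\{1,r_\eps^2\},\qquad
\nu^{(i)}_t=\lambda^{(i)}_t\min\{1,r_\eps^{-2/3}\},
\]
and $\cC=\frac12\delta^2E^Q[\int_0^Tk_t\,\ell(p_t)^2dt]$.

(i) Here $\delta=\eps^{1-\vt}$ for small $\eps$, and $q\to0$ uniformly. Lemma \ref{lem:local}(i)
gives $\cC=o(\delta^2)$.

(ii) If $r_\eps\ge r$, then $q$ is bounded and its $Q\otimes dt$-integral is bounded away from
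zero. So there is $c'>0$, independent of $\eps$, such that $q\ge c'$ on a set of measure at least
$c'$. On this set, $\ell(p_t)$ is bounded away from zero by Lemma \ref{lem:local}(i) and
compactness. Hence $\cC\ge2c\,\delta^2$ for some $c>0$, and Theorem \ref{thm:main} gives the
bound. The last assertion follows because $\delta\ge\eps^{1-\vt}$.

(iii) Here $\delta=(\eps\rho^2)^{1/3}$ for small $\eps$, and $\nu^{(i)}\to0$ uniformly. Since $g$
is uniformly continuous on compact sets, we may replace $\nu^{(i)}$ by zero in \eqref{eq:GC}. This
gives the stated expansion. Theorem \ref{thm:main} with $N^{(1)}=N^{(2)}=0$ gives the same one for
the market without limit orders.
\end{proof}

\section{Sharper Bounds in the Black--Scholes Model}\label{sec:BS}

For $\vt>2/3$, the tracking cost is absorbed by the error term of Theorem \ref{thm:main}. That
theorem also does not tell us how much is lost by ignoring the widening $\ell_t$. Both questions
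can be settled in the simplest model with a drift.

Let $S$ be a geometric Brownian motion with fixed drift $\mu\ne0$ and volatility $\sigma>0$. Let
$\cE=1$, let $\lambda^{(1)},\lambda^{(2)}>0$ be constants, and let $H=0$ and
$U(x)=-\exp(-\gamma x)$. Then
\[
k=\gamma\sigma^2,\qquad\pi=\mu/k,\qquad a=\sigma|\pi|,\qquad ka=\sigma|\mu| .
\]
The exact gain in certainty equivalent over the frictionless optimum is
\[
\mathrm{CE}(X):=-\frac1\gamma\log\frac{E[U(X)]}{E[U(X^0)]}
=-\frac1\gamma\log E^Q\big[\exp(-\gamma(X-X^0))\big].
\]
The \emph{band policy} for an interval starts at its upper endpoint. It keeps $\varphi S-\pi$ in
the interval by minimal market orders, and trades to the endpoints by limit orders. The quantities
$z$ and $\ell$ are given by \eqref{eq:ell}, and $\alpha=\alpha^{(1)}+\alpha^{(2)}$.

\begin{theorem}\label{thm:BS}
In this model, the following holds for every $\vt\in(0,1)$.
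\begin{enumerate}
\item The supremum over all admissible strategies is
\[
\sup\mathrm{CE}(X)=T\left(\frac{2\eps^2\alpha^{(1)}\alpha^{(2)}}{k}
-\frac{ka^2}{4\alpha}\tanh^2z\right)+O(\eps).
\]
It is attained up to $O(\eps)$ by the band policy for $[\un\beta-\ell,\ov\beta+\ell]$.
\item The band policy for $[\un\beta,\ov\beta]$ achieves
\[
T\left(\frac{2\eps^2\alpha^{(1)}\alpha^{(2)}}{k}-\frac{ka^2}{2\alpha}\right)+O(\eps).
\]
\end{enumerate}
\end{theorem}

The unwidened band therefore falls short of the optimum by an amount of exact order $\eps^\vt$. It
is optimal at the leading order $\delta^2$ if and only if $\vt>2/3$. In that range $z\to\infty$,
so the minimal tracking cost is asymptotic to $Tka^2/(4\alpha)$. Hence the error in the formula of
\cite{KMK} is of exact order $\eps^\vt$ and cannot be improved. For symmetric order flow, the main
term in (i) equals $Tk(w_0^2-\ell^2)/2$. It is positive if and only if $z>2\tanh z$, that is,
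\[
\eps\,\alpha^{3/2}>\frac{z_*}{2\sqrt2}\,\sigma|\mu|,\qquad
\text{where } z_*=2\tanh z_*=1.915\ldots
\]

\begin{proof}[Proof of Theorem \ref{thm:BS}]
Use the notation of Lemma \ref{lem:local} with $p=(\eps,k,a^2,\alpha^{(1)},\alpha^{(2)})$. Then
$w\to0$, and $[\un x,\ov x]=[\un\beta-\ell,\ov\beta+\ell]$.

\emph{Step 1: A pathwise inequality.} Extend $v$ linearly from $[\un x,\ov x]$ to $\mathbb R$. The
extension is $C^2$ and satisfies $|v'|\le\eps$. Put
\[
J_1(x)=\eps(\ov x-x)-v(x),\qquad J_2(x)=\eps(x-\un x)-v(x).
\]
For an admissible strategy, let
\[
x_t=\varphi_tS_t-\pi,\qquad\Theta_t=\int_0^tx_{u-}\sigma\,dW_u+G_t+v(x_t),\qquad
\Theta_{0-}=v(-\pi).
\]
By \eqref{eq:X} and $|v'|\le\eps$, we have $X-X^0\le\Theta_T-\Theta_{0-}$. Market orders cannot
increase $\Theta$, again because $|v'|\le\eps$. The function $v(x)+\eps x$ is maximal at $\ov x$,
and $v(x)-\eps x$ is maximal at $\un x$. So an execution at a jump of $N^{(i)}$ increases $\Theta$
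by at most $J_i(x_{t-})$. With $\varsigma(x):=\sigma(x+(\pi+x)v'(x))$, It\^o's formula gives
\[
X-X^0\le\int_0^T\varsigma(x_{t-})\,dW_t+\int_0^T\frac{\sigma^2}2(\pi+x_t)^2v''(x_t)\,dt
+\sum_{i=1}^2\int_0^TJ_i(x_{t-})\,dN^{(i)}_t .
\]
Equivalently,
\begin{equation}\label{eq:path}
\exp(-\gamma(X-X^0))\ge\mathcal Z_T\exp\Big(-\gamma\int_0^T\cA(x_t)\,dt\Big),
\end{equation}
where
\[
\cA(x):=\frac{\sigma^2}2(\pi+x)^2v''(x)-\frac\gamma2\varsigma(x)^2
+\sum_{i=1}^2\alpha^{(i)}\frac{1-\exp(-\gamma J_i(x))}\gamma
\]
and $\mathcal Z$ is the stochastic exponential of
\[
-\gamma\int\varsigma(x_-)\,dW
+\sum_{i=1}^2\int\big(\exp(-\gamma J_i(x_-))-1\big)\big(dN^{(i)}-\alpha^{(i)}dt\big).
\]
All integrands are bounded by admissibility, so $E^Q[\mathcal Z_T]=1$. Therefore
$\mathrm{CE}(X)\le T\sup\cA$.

For the band policy, market orders after time $0$ leave $\Theta$ unchanged, and executions
increase it by exactly $J_i$. The initial and terminal terms are $O(\eps)$. So \eqref{eq:path}
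holds with equality up to a factor $\exp(O(\eps))$.

\emph{Step 2: Proof of (i).} Let
\[
\cA_0(x):=\frac{a^2}2v''(x)-\frac k2x^2+\alpha^{(1)}J_1(x)+\alpha^{(2)}J_2(x).
\]
On the band, $\cA_0=g$ by \eqref{eq:hjb}. There we also have $|x|\le2w$, $|v''|\le2\eps/w$, and
$0\le J_i\le4\eps w$. Hence $xv''=O(\eps)$ and $\alpha^{(i)}J_i^2=O(\eps)$, which gives
$\cA=g+O(\eps)$ on the band. By Step 1, the band policy achieves $Tg+O(\eps)$.

For $x>\ov x$, we have $v''=J_1=0$ and $\cA_0'(x)=-k(x-\ov\beta)\le-k(x-\ov x)$. The case
$x<\un x$ is symmetric. Let $\mathrm d(x)$ be the distance from $x$ to the band. Using
$1-\exp(-\gamma J)\le\gamma J$, we obtain outside the band that
\[
\cA(x)\le\cA_0(x)+k\eps|x||\pi+x|\le g-\frac k2\mathrm d(x)^2+C\eps\big(1+\mathrm d(x)^2\big).
\]
For small $\eps$, it follows that $\sup\cA\le g+O(\eps)$. Since
$k\ell^2/2=ka^2\tanh^2(z)/(4\alpha)$, this proves (i).

\emph{Step 3: Proof of (ii).} Replace the band by $[\un\beta,\ov\beta]=[m-w_0,m+w_0]$, also in the
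definition of the $J_i$, and replace $v$ by
\[
v(x)=\frac k{2\alpha}\big(w_0^2-(x-m)^2\big).
\]
This function vanishes at the endpoints and has slope $\eps$ at the lower one and $-\eps$ at the
upper one. The argument for the band policy in Step 1 therefore applies again. On the band,
\[
\cA_0(x)=-\frac{ka^2}{2\alpha}-\frac k2x^2+kw_0^2+km(x-m)-\frac k2\big(w_0^2-(x-m)^2\big)
=\frac k2\big(w_0^2-m^2\big)-\frac{ka^2}{2\alpha}.
\]
Since $|x|\le2w_0$ and $|v''|=\eps/w_0$, we have $\cA=\cA_0+O(\eps)$ as in Step 2. This proves
(ii).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BKR} K.~Burdzy, W.~Kang, and K.~Ramanan. The Skorokhod problem in a time-dependent
interval. \emph{Stochastic Process. Appl.}, 119(2):428--452, 2009.

\bibitem{CRT} J.~Cai, M.~Rosenbaum, and P.~Tankov. Asymptotic lower bounds for optimal tracking: a
linear programming approach. \emph{Ann. Appl. Probab.}, 27(4):2455--2514, 2017.

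\bibitem{CGJ} \'A.~Cartea, L.~Gan, and S.~Jaimungal. Hedge and speculate: replicating option
payoffs with limit and market orders. \emph{SIAM J. Financial Math.}, 10(3):790--814, 2019.

\bibitem{CK} A.~\v{C}ern\'y and J.~Kallsen. On the structure of general mean-variance hedging
strategies. \emph{Ann. Probab.}, 35(4):1479--1531, 2007.

\bibitem{ET} S.~Ellersgaard and M.~Tegn\'er. Optimal hedge tracking portfolios in a limit order
book. \emph{Market Microstructure and Liquidity}, 3, 2017.

\bibitem{GC} T.~U. Gang and J.~H. Choi. Unified asymptotics for investment under illiquidity:
transaction costs and search frictions. arXiv:2407.13547, 2024.

\bibitem{Hen} V.~Henderson. Valuation of claims on nontraded assets using utility maximization.
\emph{Math. Finance}, 12(4):351--373, 2002.

\bibitem{JS} K.~Jane\v{c}ek and S.~E. Shreve. Asymptotic analysis for optimal investment and
consumption with transaction costs. \emph{Finance Stoch.}, 8(2):181--206, 2004.

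\bibitem{KL} J.~Kallsen and S.~Li. Portfolio optimization under small transaction costs: a convex
duality approach. arXiv:1309.3479, 2013.

\bibitem{KaMK} J.~Kallsen and J.~Muhle-Karbe. The general structure of optimal investment and
consumption with small transaction costs. \emph{Math. Finance}, 27(3):659--703, 2017.

\bibitem{KrS} D.~Kramkov and M.~S\^irbu. On the two-times differentiability of the value functions
in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.},
16(3):1352--1384, 2006.

\bibitem{KMK} C.~K\"uhn and J.~Muhle-Karbe. Optimal liquidity provision. \emph{Stochastic Process.
Appl.}, 125(7):2493--2515, 2015. arXiv:1309.5235.

\bibitem{KS} C.~K\"uhn and M.~Stroh. Optimal portfolios of a small investor in a limit order
market: a shadow price approach. \emph{Math. Financ. Econ.}, 3(2):45--72, 2010.

\bibitem{PV} F.~Passerini and S.~E. V\'azquez. Optimal trading with alpha predictors.
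arXiv:1501.03756, 2015.

\bibitem{ST} H.~M. Soner and N.~Touzi. Homogenization and asymptotics for small transaction costs.
\emph{SIAM J. Control Optim.}, 51(4):2893--2921, 2013.

\bibitem{Wang} H.~Wang. Some control problems with random intervention times. \emph{Adv. in Appl.
Probab.}, 33(2):404--422, 2001.

\bibitem{WW} A.~E. Whalley and P.~Wilmott. An asymptotic analysis of an optimal hedging model for
option pricing with transaction costs. \emph{Math. Finance}, 7(3):307--324, 1997.

\end{thebibliography}

\end{document}
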